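# Limits of Alternating Optimization of LoRA: Rank Thresholds for Exact Aggregation on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

RoLoRA makes federated averaging of a low-rank adapter exact by freezing one factor at a time, and it converges geometrically on a rank-one linear model. We determine how far this can extend to smooth, strongly convex losses of a $d\times d$ update, with condition number $\kappa$ and a minimizer of rank at most $s$. We count only *phases*, that is, choices of what to freeze. Computation and communication within a phase are unlimited, and adapters are never merged into the base weights.

For protocols that freeze a whole factor, the critical adapter rank is $\min\{d,\kappa s\}$, up to absolute constants. Below it, every such protocol needs exponentially many phases in the worst case. Above it, polynomially many suffice. Over all exact aggregation schemes, the critical rank is instead $\min\{d,\kappa s,\kappa^{1/4}\sqrt{ds}\}$, and it is attained by freezing part of each factor. For $s=1$, $\kappa=d$ and rank $Cd^{3/4}$, every alternating schedule needs $e^{\Omega(d)}$ phases, whereas split freezing needs polynomially many. The split protocol uses exponential computation within its phases, which is unavoidable at that rank.

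## 1 Introduction

Low-Rank Adaptation (LoRA) [2] trains an update $W=AB$ with $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{r\times d}$. In federated training, averaging the clients' factors does not average their updates. FFA-LoRA [3] removes this error by keeping $A$ fixed. RoLoRA, due to Chen et al. [1], freezes $A$ and $B$ in turn, so both factors are learned and every average is still exact.

Chen et al. separate the two methods on a rank-one linear model. The loss of FFA-LoRA stalls at a level set by the angle between its frozen factor and the truth, while RoLoRA contracts that angle geometrically. They leave global guarantees for non-linear models open.

This raises two questions. One frozen factor is too few, but how many are needed once the model is not linear? And is freezing a whole factor the best way to keep aggregation exact?

We answer both for smooth, strongly convex losses with a low-rank minimizer. Full finetuning is easy on this class, and an adapter of rank $r\ge s$ can represent the solution. Any obstruction therefore comes from how the adapter is trained. To exclude improvements from more local steps or a better optimizer, we give the protocol the entire loss on the set that its frozen parameters allow it to reach.

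### 1.1 Main Contributions

Define
$$R_{\rm alt}=\min\{d,\ \kappa s\},\qquad R_{\rm ex}=\min\{d,\ \kappa s,\ \kappa^{1/4}\sqrt{ds}\}.$$
The following worst-case results hold in the phase model of Section 3.

- **Limit of alternation.** At rank $s\le r\le cR_{\rm alt}$, protocols that freeze whole factors need $e^{\Omega(sR_{\rm alt})}$ phases to reach constant relative error (Theorem 4.1). Thus the stalling that Chen et al. prove for one frozen factor can persist through exponentially many adaptively chosen ones.
- **Limit of exact aggregation.** At rank $s\le r\le cR_{\rm ex}$, every exact aggregation scheme needs $e^{\Omega(sR_{\rm ex})}$ phases (Theorem 4.2).
- **Matching protocols.** Both rank thresholds are tight up to absolute constants (Theorem 4.3). Between them, split freezing needs exponentially fewer phases than any alternating schedule, with the same number of trainable parameters.

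### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Singular values $\sigma_a$ are in nonincreasing order. A *frame* is a matrix with orthonormal columns, and all projections are orthogonal. The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

## 2 Preliminaries and Related Works

### 2.1 LoRA in the Federated Setting

FlexLoRA [4] averages products and truncates the result. FedEx-LoRA [5] moves the aggregation error into the base weights, so its accumulated update can exceed rank $r$.

Among later analyses, Wang et al. [6] study the switching period in decentralized training. Kim et al. [7] give a lower bound for schedules that freeze the same factor in every layer. Peng et al. [8] bound the progress of one round on quadratic losses. We ask how many freezing decisions an arbitrary adaptive protocol needs.

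### 2.2 Rank and Condition Number

For positive semidefinite factorizations, Zhang [9] excludes spurious local minima when $r>(\kappa-1)^2s/4$ and gives counterexamples at smaller ranks. Kim, Kim and Ryu [10] describe the spurious minima of LoRA. A spurious minimum does not rule out restarts or a search that is not local.

Liu and Barber [11] show that rank $O(\kappa s)$ suffices for suitable thresholding methods, and prove optimality within that family. Axiotis and Sviridenko [12] obtain related guarantees by adaptive regularization. Lin, Mirrokni and Woodruff [13] study the corresponding computational barrier for sparse least squares.

The sufficiency of rank $O(\kappa s)$ is therefore known. To our knowledge, the lower bounds under complete information about each phase, and the threshold $\kappa^{1/4}\sqrt{ds}$, are new.

### 2.3 Exact Aggregation and Convexity

Suppose clients may return any updates from some set, and every weighted average of them must be representable at rank $r$. Then the convex hull of that set consists of matrices of rank at most $r$. Two such convex sets matter here.

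**Whole-factor freezing.** The set is $\{AB: B\text{ free}\}$ or $\{AB:A\text{ free}\}$.

**Split freezing.** Write $A=[A_1\ A_2]$, split the rows of $B$ accordingly, and freeze $A_1$ and $B_2$. The set is
$$\{A_1B_1+A_2B_2:\ B_1,A_2\text{ free}\}.$$
The update is linear in its $dr$ trainable parameters, so averaging them is exact. In linear algebra these sets are called compression spaces. Whole-factor freezing is the case in which one part is empty.

## 3 The Phase Framework

Let $f=\frac1N\sum_{i=1}^N l_i$ be the global loss, as a function of the update $W\in\mathbb R^{d\times d}$.

**Assumption 3.1.** The loss $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Its minimizer $W^*$ has rank at most $s$, where $1\le s\le d$, and $\|W^*\|\le1$. The protocol knows $\mu,L,s$.

**Definition 3.2.** A *phase* at rank $r$ is a nonempty convex set of matrices of rank at most $r$. A $T$-phase protocol chooses $T$ phases adaptively, possibly at random. After each choice it receives the restriction of $f$ to that phase, and it has no other access to the loss. It outputs a matrix $\widehat W$ of rank at most $r$. The protocol is *whole-factor* or *split* if all its phases are of that type.

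**Methods covered.** With identical clients, a full run of FFA-LoRA is one phase. Each round of RoLoRA is one phase, however many local steps it contains. The mixed and asymmetric schedules tested in [1] are also whole-factor protocols. For FedAVG of LoRA and FlexLoRA at rank $r$, each gradient evaluation lies in a whole-factor phase, so Theorem 4.1 bounds their total number of local steps.

**Computation and communication cost.** Work within a phase is free. This strengthens the lower bounds, and it means that the upper bounds control only the number of phases.

## 4 Analysis

Both lower bounds hold with identical clients. They remain true if each phase also reveals the full $d\times d$ gradient at all of its points.

### 4.1 Whole-Factor Freezing

**Theorem 4.1** (Lower bound for alternation). *Let $s\le r\le cR_{\rm alt}$. For every whole-factor protocol with $T$ phases at rank $r$, there is a loss satisfying Assumption 3.1, with $\|W^*\|=1$, such that*
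$$\Pr\big[\|\widehat W-W^*\|\le\tfrac13\big]\le(T+1)e^{-csR_{\rm alt}}.$$

At $r=s=1$, RoLoRA can therefore need $e^{\Omega(\min\{d,\kappa\})}$ rounds. In the linear model of [1], two phases suffice. There, minimizing over $b$ with a generic frozen $a$ returns a nonzero multiple of $b^*$, and freezing that vector gives a phase containing $a^*b^{*\top}$.

**Intuition.** A phase is a large set. If $A$ is frozen and $P$ projects onto its columns, the phase contains $PW^*$, which is correlated with the answer. The loss must reveal nothing even at such points.

We hide a random projection $W^*$ in a known subspace with projection $J$, and use a smoothed version of $\|W\|_*-\langle J,W\rangle$. The linear term favors all possible answers equally. The gradient of the smoothed nuclear norm stays in the frozen column or row space, so it cannot cancel this pull.

### 4.2 Arbitrary Exact Aggregation

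**Theorem 4.2** (Lower bound for all phases). *Let $s\le r\le cR_{\rm ex}$. For every protocol with $T$ phases at rank $r$, there is a loss satisfying Assumption 3.1, with $\|W^*\|=1$, such that*
$$\Pr\big[\|\widehat W-W^*\|\le\tfrac13\big]\le C(T+1)e^{-csR_{\rm ex}}.$$

A split phase fixes neither a column space nor a row space, so a different construction is needed. We use the smoothed value of a semidefinite packing problem over exponentially many candidate answers. Theorems 4.1 and 4.2 are proved in Appendix A3.

### 4.3 Matching Protocols

**Theorem 4.3** (Upper bounds). *Let Assumption 3.1 hold and let $0<\epsilon\le1/2$. Error $\|\widehat W-W^*\|\le\epsilon$ can be reached with probability at least $0.99$ in $O(d^7\log^2(\kappa/\epsilon))$ phases:*

*(a) by a whole-factor protocol, if $r\ge\min\{d,CR_{\rm alt}\}$;*

*(b) by a split protocol, if $r\ge\min\{d,CR_{\rm ex}\}$.*

The proof is in Appendix A4. We have not optimized the polynomial.

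**Intuition on split freezing.** Take $s=1$. The negative gradient at any point makes an angle with the direction to $W^*$ whose cosine is at least $\kappa^{-1/2}$. So the gradient at a point within about $\kappa^{-1/2}$ of the average of $m$ well-spread unit-size candidates rules out at least one of them.

To turn this into progress, a phase must contain such a point although one of the candidates, $ab^\top$, was not used to choose it. The identity
$$ab^\top-\xi\xi'^\top=(a-\xi)b^\top+\xi(b-\xi')^\top$$
makes this possible. Freeze order $m$ random columns and order $m$ random rows. Their spans contain $a-\xi$ and $b-\xi'$, for noise vectors of squared length about $d/m$ whose law does not depend on which candidate was left out. The average then moves by about $d/m^2$. This is below $\kappa^{-1/2}$ once $m\gtrsim\kappa^{1/4}\sqrt d$. The identity needs frozen columns and frozen rows at the same time.

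**Comparison of alternation and split freezing.** With $D=d/s$, the thresholds are as follows.

| Condition number | Whole-factor freezing | Best exact aggregation |
|---|---|---|
| $\kappa\le D^{2/3}$ | $\kappa s$ | $\kappa s$ |
| $D^{2/3}\le\kappa\le D$ | $\kappa s$ | $\kappa^{1/4}\sqrt{ds}$ |
| $D\le\kappa\le D^2$ | $d$ | $\kappa^{1/4}\sqrt{ds}$ |
| $\kappa\ge D^2$ | $d$ | $d$ |

**Corollary 4.4.** *Let $s=1$, $\kappa=d$ and $Cd^{3/4}\le r\le cd$. To reach error $1/3$ with probability $0.99$ on all losses satisfying Assumption 3.1, a whole-factor protocol needs $e^{\Omega(d)}$ phases. A split protocol needs only $d^{O(1)}$.*

## 5 Conclusion

On general smooth, strongly convex losses, no alternating schedule avoids exponentially many phases until the adapter rank is of order $\min\{d,\kappa s\}$, whatever happens between switches. Exact aggregation itself requires only order $\min\{d,\kappa s,\kappa^{1/4}\sqrt{ds}\}$. In the phase model, split freezing attains this rank, and no other convex set of low-rank updates lowers it by more than a constant factor.

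# Appendix

## A1 Algorithms

Put $\alpha=\kappa^{-1/2}$. A point $X$ *refutes* a candidate $V$ if
$$\langle\nabla f(X),X-V\rangle\le\tfrac\alpha2\|\nabla f(X)\|\,\|X-V\|.\tag{1}$$

**Algorithm 1 (Candidate elimination).**

1. Set $\zeta=\epsilon/(5\kappa)$ and $K=1+(4s)^4\log_2(4/\zeta)$. Let $\mathcal S$ be a maximal $\zeta$-separated subset of $\{V:\operatorname{rank}V\le s,\ \|V\|\le1\}$.
2. While $|\mathcal S|>12K$, perform the following stage.
   - Choose $V_0,\mathcal S_1,\mathcal S_2$ by Lemma A4.1, and define $\mathcal C$ by one of the next two options.
   - *Whole-factor option.* Let $\pi$ be the equal mixture of the uniform laws on $\mathcal S_1$ and $\mathcal S_2$. Let $X$ be $V_0$ plus a best rank-$t$ approximation of $\mathbb E_\pi[V-V_0]$, where $t=\lceil2\cdot96^2\kappa s\rceil$. Freeze a basis of the column space of $X$.
   - *Split option.* Set $m=\lceil70\kappa^{1/4}\sqrt{d/s}\rceil$ and $q=64ms$. Independently draw $m$ uniform samples from each of $\mathcal S_1,\mathcal S_2$, and standard Gaussian $\Omega,\Omega'\in\mathbb R^{d\times q}$. Let $A_1$ consist of $\Omega$ and bases of the column spaces of $V_0$ and the samples. Freeze $A_1$ and $B_2=\Omega'^\top$.
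   - Run the $d$ phases $\mathcal C+\{e_ib^\top:b\in\mathbb R^d\}$, $i=1,\dots,d$. Delete from $\mathcal S$ every candidate refuted by some point of $\mathcal C$.
3. Run one whole-factor phase through each remaining candidate. Output a point of least loss among all phases run.

The $i$th phase of a stage uses one extra frozen column. It determines row $i$ of $\nabla f$ throughout $\mathcal C$, so the deletion step needs only values of the loss.

## A2 Discussion

**Connection to earlier techniques.** Running an algorithm on a reference function that hides the answer is a classical method for oracle lower bounds [16]. Lemma A3.1 rests on smooth convex interpolation [15], which we reprove because our data set is infinite. Lemma A3.3 is Flanders' argument [14], applied to a convex set. Lemma A3.4 is a Euclidean analogue of a subspace design [17]. Lemma A4.2 adapts the splitting of a Gaussian test matrix used in randomized range finding [18].

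**Limitations and future works.** The results concern one adapted matrix, and the constants are not optimized. The hard losses are constructed, and we do not claim that they arise from a particular network. Methods whose accumulated update exceeds rank $r$ are outside the model.

The split protocol is not a practical training method. Every point of rank at most $r$ lies in a whole-factor phase. By Theorem 4.1, any method in the range of Corollary 4.4 that evaluates the loss or its gradient only at such points needs exponentially many evaluations. The sharp constants in both thresholds remain open.

## A3 Analysis of the Lower Bounds

**Outline of proof.** We give a criterion for planting a minimizer without changing a reference loss on a prescribed set. We then verify it for two reference losses. Throughout, we normalize
$$L=5,\qquad\mu=5/\kappa,\qquad\theta=16\mu,\qquad\|W^*\|^2=s.$$
Rescaling the argument and the loss restores Assumption 3.1 and preserves the types of phases. The hypothesis $s\le r\le c\kappa s$ lets us assume $\mu\le1$.

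### A3.1 Auxiliary

We use the following standard facts [19]. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $a\times b$ standard Gaussian matrix $Z$ has $\mathbb E\|Z\|_{op}\le\sqrt a+\sqrt b$. For $a\le b$ it satisfies $\Pr[\sigma_a(Z)\le\sqrt b-\sqrt a-t]\le e^{-t^2/2}$. In particular,
$$\Pr[\sigma_a(Z)\ge\sqrt b/2]\ge1-e^{-2}\qquad\text{if }b\ge\max\{16a,64\}.\tag{2}$$

**Lemma A3.1** (Planting). *Let $g$ be convex and $1$-smooth, let $\mathcal G$ be nonempty, and write $G=\nabla g(W)$. Suppose that*
$$\sup_{W\in\mathcal G}\Big[g(W)+\langle G,W^*-W\rangle+\tfrac14\|G\|^2\Big]+\frac{\theta s}4\le\inf_{W\in\mathcal G}\Big[g(W)-\tfrac14\|G\|^2\Big].\tag{3}$$
*Then some $\mu$-strongly convex, $5$-smooth function with minimizer $W^*$ agrees with $f_0=g+\mu\|\cdot\|^2$ on $\mathcal G$, in value and gradient.*

*Proof.* First consider any family of triples $(x_i,p_i,h_i)$ such that
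$$h_i\ge h_j+\langle p_j,x_i-x_j\rangle+\tfrac18\|p_i-p_j\|^2\quad\text{for all }i,j.\tag{4}$$
Put $u_i=x_i-p_i/4$ and $\phi_i=h_i-\|p_i\|^2/8$. Then (4) reads $\phi_i\ge\phi_j+\langle p_j,u_i-u_j\rangle$. So $\phi(u)=\sup_j[\phi_j+\langle p_j,u-u_j\rangle]$ is proper, closed and convex, with $\phi(u_i)=\phi_i$ and $p_i\in\partial\phi(u_i)$.

Its Moreau envelope $\tilde h(x)=\min_u[\phi(u)+2\|x-u\|^2]$ is convex and $4$-smooth. At $x_i$ the minimum is attained at $u_i$, so $\tilde h(x_i)=h_i$ and $\nabla\tilde h(x_i)=p_i$.

Now let $h=g+\frac\mu2\|\cdot\|^2$. It is convex and $2$-smooth, so the triples $(W,\nabla h(W),h(W))$ with $W\in\mathcal G$ satisfy (4). Adding the triple $(W^*,-\mu W^*,h^*)$ preserves (4) if, for all $W\in\mathcal G$,
$$h(W)+\langle\nabla h(W),W^*-W\rangle+\Gamma\ \le\ h^*\ \le\ h(W)+\mu\langle W^*,W-W^*\rangle-\Gamma,$$
where
$$\Gamma=\tfrac18\|G+\mu(W+W^*)\|^2\le\tfrac14\|G\|^2+\tfrac\mu4\|W+W^*\|^2.$$
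The left side exceeds the first bracket in (3) by at most
$$\mu\big[-\tfrac14\|W\|^2+\tfrac32\langle W,W^*\rangle+\tfrac s4\big]\le\tfrac52\mu s.$$
The right side exceeds the second bracket by at least
$$\mu\big[\tfrac14\|W\|^2+\tfrac12\langle W,W^*\rangle-\tfrac{5s}4\big]\ge-\tfrac32\mu s.$$
Since $4\mu s=\theta s/4$, a suitable $h^*$ exists. Take $f=\tilde h+\frac\mu2\|\cdot\|^2$. ∎

**Lemma A3.2** (Hiding). *Let $(W^*,\mathcal G)$ be random and satisfy (3) for one fixed $g$. Suppose that every point of $\mathcal G$ is farther than $\sqrt s/3$ from $W^*$, and that each allowed phase lies in $\mathcal G$ with probability at least $1-p$. Then for every $T$-phase protocol there is a planted loss on which it reaches error $\sqrt s/3$ with probability at most $(T+1)p$.*

*Proof.* Fix the protocol's randomness and run it on $f_0$. This gives $T$ phases and an output that do not depend on $(W^*,\mathcal G)$. The output lies in one further allowed phase.

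With probability at least $1-(T+1)p$, all these phases lie in $\mathcal G$. By induction the run on the planted loss is then identical, and its output fails. Averaging over the protocol's randomness and fixing a worst instance proves the claim. ∎

### A3.2 Proof of Theorem 4.1

Let $k=\lfloor\min\{d,\kappa s/800\}\rfloor$. For small $c$ we have $r\le k/18$ and $k\ge R_{\rm alt}/1600$. Let $J$ project onto the first $k$ coordinates. Let $U$ be a uniformly random $s$-column frame in its range, and set $W^*=UU^\top$.

**The reference loss.** Define
$$g(W)=\max_{\|H\|_{op}\le\theta}\Big[\langle H,W\rangle-\tfrac12\|H\|^2\Big]-\theta\langle J,W\rangle.$$
This function is convex and $1$-smooth, with gradient $G=H-\theta J$. The maximizer $H$ is obtained by clipping the singular values of $W$ at $\theta$, so it has the same row and column spaces as $W$.Let $\mathcal G$ consist of all $W$ such that $W=PW$ or $W=WP$ for some projection $P$ of rank at most $r$ with $\|PU\|^2\le s/4$. For such $W$,
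$$\|W-W^*\|^2\ge\tfrac34s,\qquad\|G\|^2\le4\theta^2k,\qquad\langle H,W^*\rangle\le\theta\|PW^*\|_*\le\theta\sqrt s\,\|PU\|\le\tfrac12\theta s.$$

**Planting.** We have
$$g(W)+\langle G,W^*-W\rangle=\langle H,W^*\rangle-\theta s-\tfrac12\|H\|^2\le-\tfrac12\theta s.$$
Substituting $H=\theta J$ in the maximum gives $g(W)\ge-\frac12\theta^2k$. Hence (3) holds if $\frac52\theta^2k\le\theta s/4$. This is the condition $k\le\kappa s/800$.

**Hiding.** Fix a projection $P$ of rank at most $r$. Given the earlier columns, column $u_i$ of $U$ is uniform on the unit sphere of a subspace of dimension $n_i\ge k-s$. Let $z$ be standard Gaussian in that subspace. Jensen's inequality, applied to $\|z\|^2$, gives
$$\mathbb E\big[e^{n_i\|Pu_i\|^2/4}\mid u_1,\dots,u_{i-1}\big]\le\mathbb E\,e^{\|Pz\|^2/4}\le2^{r/2}.$$
By Markov's inequality and $s\le r\le k/18$,
$$\Pr[\|PU\|^2>s/4]\le2^{rs/2}e^{-s(k-s)/16}\le e^{-sk/32}.$$
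Taking $P$ to be the projection onto the span of the frozen factor, Lemma A3.2 applies with $p=e^{-sk/32}$. ∎

### A3.3 Proof of Theorem 4.2

**Lemma A3.3** (Structure of a phase). *For every phase $\mathcal C$ at rank $r$, there is a subspace $\mathcal P\subseteq\mathbb R^d$ of dimension at most $2r$ such that every $W\in\mathcal C$ satisfies*
$$x^\top Wy=0\quad\text{for all }x,y\perp\mathcal P.\tag{5}$$

*Proof.* Take $W_0\in\mathcal C$ of maximal rank. In its singular bases, $W_0=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. For $W\in\mathcal C$ and small $t>0$, the rank of $W_0+t(W-W_0)$ does not exceed that of $W_0$. So its Schur complement $tW_{22}+O(t^2)$ vanishes, which forces $W_{22}=0$. Let $\mathcal P$ be the sum of the row and column spaces of $W_0$. ∎

**Lemma A3.4** (Spread frames). *Let $s\le r$, $0<\omega<1$, $k\ge288r/\omega$ and $n=\lceil e^{rs}\rceil$. There are frames $U_1,\dots,U_n\in\mathbb R^{k\times s}$ such that, for every projection $P$ of rank at most $2r$, at most $288r/(\omega s)$ indices satisfy $\|PU_i\|^2>\omega s$.*

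*Proof.* Draw $4n$ independent standard Gaussian $k\times s$ matrices $Z_i$. By (2) and Markov's inequality, at least $n$ of them have $\sigma_s(Z_i)\ge\sqrt k/2$, except with probability at most $1/5$.

For an index set $I$ of size $m$, the quantity $F_I=\sup_P\|P[Z_i]_{i\in I}\|$ is $1$-Lipschitz in the entries. Its mean is at most $\sqrt{2r}(\sqrt k+\sqrt{ms})$. It exceeds this bound by $\sqrt{2m\log(16n)}$ with probability at most $(16n)^{-m}$. Summed over all nonempty $I$, these probabilities total at most $1/3$.

Fix an outcome that avoids all these failures. Since $\log(16n)\le5rs$, we have $F_I^2\le36r(k+ms)$ for every $I$. Set $U_i=Z_i(Z_i^\top Z_i)^{-1/2}$ for $n$ of the well-conditioned matrices. Then
$$\sum_{i\in I}\|PU_i\|^2\le\frac4kF_I^2\le144r+\frac{m\omega s}2.$$
Apply this to the set of indices with $\|PU_i\|^2>\omega s$. ∎

**Parameters.** Raising the allowed rank only helps a protocol, so take $r=\lfloor cR_{\rm ex}\rfloor\ge s$. Set
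$$\lambda_0=\frac s{2304r},\qquad\omega=\min\Big\{\frac14,\frac{\lambda_0}{256\sqrt\theta}\Big\},\qquad k_1=576r,\qquad k_2=\Big\lceil\frac{288r}\omega\Big\rceil.$$
Then $k_1+k_2=O\big(r+r^2/(s\sqrt\kappa)\big)$. For small $c$, the definition of $R_{\rm ex}$ gives
$$k_1+k_2\le d,\qquad32\theta k_1\le s,\qquad\theta\le\lambda_0/128.\tag{6}$$

Choose orthogonal coordinate subspaces $E_1,E_2\subseteq\mathbb R^d$ of dimensions $k_1,k_2$. Lemma A3.4 gives frames $U_i'$ in $E_1$ with parameter $1/2$, and frames $U_i''$ in $E_2$ with parameter $\omega$. The candidate minimizers are the rank-$s$ projections
$$W_i=\tfrac12(U_i'+U_i'')(U_i'+U_i'')^\top,\qquad i=1,\dots,n.$$

Let $\mathbb D$ be the space of symmetric matrices supported on the diagonal blocks $E_1\times E_1$ and $E_2\times E_2$. Let $\mathcal D$ be the projection onto $\mathbb D$, and put
$$M_i=\mathcal DW_i=\tfrac12\big(U_i'U_i'^\top+U_i''U_i''^\top\big).$$

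**The reference loss.** Define
$$g(W)=\min_{\substack{S\in\mathbb D,\ S\succeq0\\0\le\lambda_i\le\lambda_0}}\ \frac12\Big\|S+\sum_i\lambda_iM_i-\mathcal DW\Big\|^2-\theta s\sum_i\lambda_i.$$
This is the Moreau envelope of a proper closed convex function, composed with a projection. It is therefore convex and $1$-smooth. For a minimizing $(S,\lambda)$, write
$$Y=S+\sum_i\lambda_iM_i-\mathcal DW,\qquad\Lambda=\sum_i\lambda_i.$$
Then $G=-Y$, and the optimality conditions give:

- $Y\succeq0$ and $\langle Y,S\rangle=0$;
- $\langle Y,M_i\rangle\le\theta s$ if $\lambda_i>0$;
- $\langle Y,M_i\rangle\ge\theta s$ if $\lambda_i<\lambda_0$.

In particular, $\langle Y,W\rangle=\langle Y,\mathcal DW\rangle\le\theta s\Lambda-\|Y\|^2$. With $W^*=W_j$, the two brackets in (3) therefore satisfy
$$g(W)+\langle G,W_j-W\rangle+\tfrac14\|G\|^2\le-\tfrac14\|Y\|^2-\langle Y,M_j\rangle,\tag{7}$$
$$g(W)-\tfrac14\|G\|^2=\tfrac14\|Y\|^2-\theta s\Lambda.\tag{8}$$

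**The hidden set.** Given a subspace $\mathcal P$ of dimension at most $2r$ and $a\in\{1,2\}$, let $P_a$ project onto the orthogonal image of $\mathcal P$ in $E_a$. Let $Q_a$ project onto the complement of this image within $E_a$. The range of $Q_a$ is orthogonal to $\mathcal P$.

Let $\mathcal G_j$ consist of all $W$ satisfying (5) for some such $\mathcal P$ with $\|P_2U_j''\|^2\le\omega s$. Fix $W\in\mathcal G_j$. Then $Q_aWQ_a=0$, so
$$Q_aYQ_a\succeq\sum_i\lambda_iQ_aM_iQ_a,\qquad a=1,2.\tag{9}$$

**Bounding (8) with the first block.** All but at most $576r/s$ indices have $\operatorname{tr}(Q_1M_iQ_1)\ge s/4$. The exceptional indices contribute at most $576r\lambda_0/s=1/4$ to $\Lambda$. Taking the trace of (9) gives
$$\sqrt{k_1}\,\|Y\|\ge\frac s4\Big(\Lambda-\frac14\Big).$$
By (6), the quantity in (8) is thus at least
$$\tfrac14\|Y\|^2-4\theta\sqrt{k_1}\|Y\|-\tfrac14\theta s\ \ge\ -16\theta^2k_1-\tfrac14\theta s\ \ge\ -\tfrac34\theta s.$$

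**Bounding (7) with the second block.** We claim that
$$\tfrac14\|Y\|^2+\langle Y,M_j\rangle\ge\theta s.\tag{10}$$
If $\lambda_j<\lambda_0$, this follows from optimality. Suppose that $\lambda_j=\lambda_0$.

Rotate the columns of $U_j''$ so that $U_j''^\top P_2U_j''$ is diagonal. At least $s/2$ of the resulting columns $u$ have $\|P_2u\|^2\le2\omega\le1/2$. For each of these, (9) and $Y\succeq0$ give
$$\frac{\lambda_0}8\le\frac{\lambda_0}2(u^\top Q_2u)^2\le(Q_2u)^\top Y(Q_2u)\le2u^\top Yu+2(P_2u)^\top Y(P_2u).$$
The vectors $P_2u$ are mutually orthogonal, so $\big\|\sum_u(P_2u)(P_2u)^\top\big\|\le2\omega\sqrt s$. Also $\sum_uu^\top Yu\le2\langle Y,M_j\rangle$. Summing over these columns yields
$$\frac{\lambda_0s}{16}\le4\langle Y,M_j\rangle+4\omega\sqrt s\,\|Y\|.$$
So either $\langle Y,M_j\rangle\ge\lambda_0s/128\ge\theta s$, or $\|Y\|\ge\lambda_0\sqrt s/(128\omega)\ge2\sqrt{\theta s}$. Both terms in (10) are nonnegative, so the claim follows.

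The supremum in (3) is therefore at most $-\theta s$, and the infimum is at least $-\frac34\theta s$. This proves (3) for $(W_j,\mathcal G_j)$.

**Hiding.** For $W\in\mathcal G_j$,
$$\|W-W_j\|\ge\|Q_2W_jQ_2\|=\tfrac12\|U_j''^\top Q_2U_j''\|\ge\frac{(1-\omega)s}{2\sqrt s}\ge\tfrac38\sqrt s.$$
Choose $j$ uniformly. By Lemmas A3.3 and A3.4, a fixed phase fails to lie in $\mathcal G_j$ with probability at most
$$\frac{288r}{\omega sn}=O\big((r/s)^2e^{-rs}\big)=O\big(e^{-rs/2}\big).$$
Since $r\ge cR_{\rm ex}/2$, Lemma A3.2 gives the theorem after decreasing $c$. ∎

## A4 Analysis of the Upper Bounds

**Outline of proof.** We first select two large groups of candidates whose singular values, after centering, are bounded in terms of their spread. We then show that each stage of Algorithm 1 deletes an inverse-polynomial fraction of the candidates in expectation. Finally, a candidate near $W^*$ can be deleted only by a point near $W^*$.

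### A4.1 Auxiliary

**Lemma A4.1** (Two groups). *In Algorithm 1, suppose $|\mathcal S|>12K$. There are $V_0\in\mathcal S$, possibly equal sets $\mathcal S_1,\mathcal S_2\subseteq\mathcal S$ of size at least $|\mathcal S|/(12K)$, a number $\varrho>0$ and a nonnegative diagonal $\Sigma\in\mathbb R^{2s\times2s}$ such that:*

*(i) $\|\Sigma\|^2\le6\varrho^2$;*

*(ii) every $V\in\mathcal S_1\cup\mathcal S_2$ has $\|V-V_0\|\le\varrho$ and $V-V_0=A_V\Sigma B_V^\top$, with $\|A_V\|_{op},\|B_V\|_{op}\le1$;*

*(iii) independent uniform $V\in\mathcal S_1$ and $V'\in\mathcal S_2$ satisfy $\Pr[\|V-V'\|\ge\varrho/2]\ge1/6$.*

*Proof.* In a triangle with independent uniform vertices in $\mathcal S$, a given side is a longest side with probability at least $1/3$. Hence there is $V_0$ for which the event
$$\mathcal E:\quad\|V-V'\|\ge\max\{\|V-V_0\|,\|V'-V_0\|\}$$
has probability at least $1/3$ over independent uniform $V,V'\in\mathcal S$.

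Let $\beta=\lfloor\log_22s\rfloor+1$. Classify each $V\ne V_0$ by the power of two $\varrho_V$ with $\varrho_V/2<\|V-V_0\|\le\varrho_V$, and by the integers
$$n_b=\big\lceil\beta\,2^b\sigma_{2^b}(V-V_0)^2/\varrho_V^2\big\rceil,\qquad0\le b<\beta.$$
Since $\sum_b2^b\sigma_{2^b}^2\le2\varrho_V^2$, we have $\sum_bn_b\le3\beta$. There are at most $\binom{4\beta}\beta\le(4s)^4$ such sequences. Together with the class $\{V_0\}$, this gives at most $K$ classes.

Within a class, $\sigma_a(V-V_0)^2\le n_b\varrho_V^2/(\beta2^b)$ for $2^b\le a<2^{b+1}$. These common bounds sum to at most $3\varrho_V^2$.

Call a class large if its size is at least $|\mathcal S|/(12K)$. The class $\{V_0\}$ is not large. The probability that $V$ or $V'$ lies outside the large classes is at most $1/6$. So for some pair of large classes $\mathcal S_1,\mathcal S_2$, the conditional probability of $\mathcal E$ is at least $1/6$.

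Let $\varrho$ be the larger of their two scales, and let $\Sigma$ be the entrywise maximum of their singular value bounds. Then (i) and (iii) hold, and the singular value decomposition gives (ii). ∎

**Lemma A4.2** (Noise that does not depend on the target). *Let $\mathcal A\subseteq\mathbb R^d$ have dimension at most $4ms$, and let $\Pi$ project onto $\mathcal A^\perp$. Let $A\in\mathbb R^{d\times2s}$ have columns in $\mathcal A$ and $\|A\|_{op}\le1$. Let $\Omega\in\mathbb R^{d\times q}$ be standard Gaussian, with $q=64ms$, and put $\tau^2=4/q$.*

*There are an event of probability at least $1-e^{-2}$ and a random matrix $\Xi$ with two properties. On the event, the columns of $A-\Xi$ lie in the range of $\Omega$. Conditionally on the event, the columns of $\Xi$ are independent with law $\mathcal N(0,\tau^2\Pi)$.*

*Proof.* Let $\Omega_1=(I-\Pi)\Omega$, viewed as a map into $\mathcal A$. By (2), with probability at least $1-e^{-2}$ this map is onto and $\|\Omega_1^+\|_{op}\le\tau$. On this event put $F_0=\Omega_1^+A$, so that $F_0^\top F_0\preceq\tau^2I$.

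The kernel of $\Omega_1$ has dimension at least $2s$. Choose $F_1$ as a function of $\Omega_1$, with columns in this kernel and $F_1^\top F_1=\tau^2I-F_0^\top F_0$. Then $F=F_0+F_1$ satisfies $\Omega_1F=A$ and $F^\top F=\tau^2I$.

Set $\Xi=-\Pi\Omega F$, so that $\Omega F=A-\Xi$. Since $\Pi\Omega$ is independent of $\Omega_1$, the conditional law of $\Xi$ is as stated. ∎

### A4.2 Progress in One Stage

**Lemma A4.3** (Split option). *The split option uses rank $O(\kappa^{1/4}\sqrt{ds})$ and deletes an expected fraction at least $1/(96mK)$ of $\mathcal S$.*

*Proof.* The phases have rank at most $(2m+1)s+2q+1=O(ms)$.

**A noisy average refutes one of its members.** Consider an auxiliary experiment. Draw $V_1,\dots,V_m$ from $\mathcal S_1$ and $V_{m+1},\dots,V_{2m}$ from $\mathcal S_2$, uniformly and independently. Let $\mathcal A$ and $\mathcal B$ be spanned by the columns of all the $A_{V_i}$ and all the $B_{V_i}$, respectively. Both have dimension at most $4ms$.

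Given the samples, draw independent $\Xi,\Xi'$ from the Gaussian laws of Lemma A4.2 for $\mathcal A$ and $\mathcal B$. Set
$$E=\Xi\Sigma\Xi'^\top,\qquad X=\frac1{2m}\Big(\sum_{i=1}^{2m}V_i-E\Big).$$
Suppose $X$ refutes none of the $V_i$. Then $\nabla f(X)\ne0$. Sum the strict reverse of (1) over $i$, and use $\sum_i(X-V_i)=-E$. This gives
$$\|E\|>\frac\alpha2\sum_{i=1}^{2m}\|X-V_i\|\ge\frac\alpha2\sum_{i=1}^m\|V_i-V_{m+i}\|.\tag{11}$$

By (iii) and the Chernoff bound, at least $m/12$ pairs are at distance $\varrho/2$ or more, with probability at least $1-e^{-m/48}\ge3/4$. The right side of (11) is then at least $\alpha m\varrho/48$.

By (i), $\mathbb E\|E\|^2\le6\tau^4d^2\varrho^2$. So with probability at least $3/4$,
$$\|E\|\le5\tau^2d\varrho=\frac{5d\varrho}{16ms}\le\frac{\alpha m\varrho}{48},$$
where we used $m^2\ge15\sqrt\kappa\,d/s$.

Thus (11) fails with probability at least $1/2$. There is consequently a fixed index $j$ with
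$$\Pr[X\text{ refutes }V_j]\ge\frac1{4m}.\tag{12}$$

**The noisy average lies in a phase chosen without $V_j$.** Build a split phase $\mathcal C_{-j}$ as in Algorithm 1, from $V_0$, the samples other than $V_j$, and independent Gaussian $\Omega,\Omega'$. This phase is independent of $V_j$.

Condition on all the samples. Apply Lemma A4.2 to $(\mathcal A,A_{V_j},\Omega)$ and to $(\mathcal B,B_{V_j},\Omega')$. Both events occur with probability at least $(1-e^{-2})^2>1/2$. Conditionally on them, the resulting $(\Xi,\Xi')$ has exactly the law used in the auxiliary experiment. Moreover,
$$2mX=\sum_{i\ne j}V_i+V_0+(A_{V_j}-\Xi)\Sigma B_{V_j}^\top+\Xi\Sigma(B_{V_j}-\Xi')^\top.$$
The first three terms have columns in the span of the frozen columns. The last term has rows in the span of the frozen rows. Hence $X\in\mathcal C_{-j}$.

By (12), some point of $\mathcal C_{-j}$ refutes $V_j$ with probability at least $1/(8m)$. Since $V_j$ is uniform in its group and independent of $\mathcal C_{-j}$, this phase refutes an expected fraction at least $1/(8m)$ of that group.

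The algorithm's set $\mathcal C$ contains a phase with the law of $\mathcal C_{-j}$, and the group has size at least $|\mathcal S|/(12K)$. ∎

**Lemma A4.4** (Whole-factor option). *The whole-factor option uses rank $O(\kappa s)$ and deletes a fraction at least $\alpha/(3456K)$ of $\mathcal S$.*

*Proof.* The rank is at most $s+t+1$. By (ii), $\|\mathbb E_\pi[V-V_0]\|_*\le\sqrt{2s}\,\varrho$. Truncating a matrix $Z$ to rank $t$ changes it by at most $\|Z\|_*/\sqrt t$. Therefore
$$\|X-\mathbb E_\pi V\|\le\sqrt{2s/t}\,\varrho\le\alpha\varrho/96.$$
Also $\|X-V\|\le2\varrho$ on the support of $\pi$. By (iii) and the triangle inequality, $\mathbb E_\pi\|X-V\|\ge\varrho/24$.

If $\nabla f(X)=0$, every candidate is refuted. Otherwise the random variable
$$\frac\alpha2\|X-V\|-\frac{\langle\nabla f(X),X-V\rangle}{\|\nabla f(X)\|}$$
has mean at least $\alpha\varrho/96$ under $\pi$ and is at most $3\varrho$. So it is nonnegative with probability at least $\alpha/288$. Each candidate has $\pi$-mass at most $12K/|\mathcal S|$, which gives the claim. ∎

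### A4.3 Proof of Theorem 4.3

If $r\ge d$, freezing $A=I_d$ solves the problem in one phase. Otherwise the hypotheses give $d>r\ge C\kappa s$ or, in part (b), possibly $d>r\ge C\kappa^{1/4}\sqrt{ds}$ instead. Use the whole-factor option in the first case and the split option in the second.

**Number of phases.** In these cases $\kappa s\le d$ and $ms\le d$, respectively. By Lemmas A4.3 and A4.4, each stage deletes an expected fraction $\Omega\big(1/(d^4\log(4/\zeta))\big)$ of the remaining candidates.

A volume bound gives $|\mathcal S|\le(3/\zeta)^{d^2}$ initially. By Markov's inequality, the loop ends within $O(d^6\log^2(4/\zeta))$ stages with probability at least $0.99$. We stop the protocol if it has not ended by then. Each stage uses $d$ phases, and the final step uses at most $12K$. The total is $O(d^7\log^2(\kappa/\epsilon))$.

**Accuracy.** Let $V^\circ$ be an initial candidate with $\|V^\circ-W^*\|\le\zeta$. If it survives the loop, it lies in a phase of the final step.

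Otherwise some point $X$ of a phase refutes it. Write $G=\nabla f(X)$. If $G=0$, then $X=W^*$. In general, $\langle G,X-W^*\rangle$ is at least both $\mu\|X-W^*\|^2$ and $\|G\|^2/L$. It is therefore at least their geometric mean $\alpha\|G\|\|X-W^*\|$, and so
$$\langle G,X-V^\circ\rangle\ge\|G\|\big(\alpha\|X-V^\circ\|-2\zeta\big).$$
For $G\ne0$, comparison with (1) gives $\|X-V^\circ\|\le4\zeta/\alpha$.

In every case, some phase contains a point within $5\zeta\sqrt\kappa$ of $W^*$. The output has no larger loss than that point, so smoothness and strong convexity give
$$\|\widehat W-W^*\|\le\sqrt\kappa\cdot5\zeta\sqrt\kappa=\epsilon.\qquad∎$$
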